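# Contention Pricing With Selfish Links: Worst-Case Loss exp(Θ(√D)) Under the Best Convex Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lee, Chiang and Calderbank showed that one contention price per link suffices to bring a cooperative random-access network to its utility optimum. We determine how much of this guarantee remains when each link chooses its price selfishly and is charged for it. Utilities are concave in the logarithm of the rate, and the interference relation is arbitrary, with degree at most $D$. The loss at a pure Nash equilibrium is the factor by which a cooperative network could be slowed down without achieving less utility. If each link pays its price, the worst-case loss is $\exp((1+o(1))\sqrt{D/2})$. No common tariff that is an increasing, differentiable, convex function of a link's own price brings the worst case below $\exp(\Omega(\sqrt D))$. For weighted $\alpha$-fair utilities with fixed $\alpha>1$, paying one's price has worst-case loss $\Theta((D/\log^2D)^{1/(\alpha-1)})$, and no such tariff improves the power of $D$. With symmetric interference, its worst-case loss is $\Theta(\sqrt D)$, and is bounded for each fixed $\alpha>1$.

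**Index Terms**—Random access, contention pricing, network utility maximization, price of anarchy, hidden terminals.

## I. INTRODUCTION

### A. Motivation

In the protocols of Lee, Chiang and Calderbank [1], each link announces a contention price $\lambda_l$. Its persistence probability is $\lambda_l$ divided by a sum of nearby prices. Under a curvature condition on the utilities, suitable prices produce the network optimum. A stated aim of that design is to reconcile selfish utility with social welfare.

The links are nevertheless trusted to follow a prescribed price update. That update depends on a private utility function, and a link that inflates its price receives a higher rate. The usual remedy is to charge for the price. At the optimum, $\lambda_l=x_lU_l'(x_l)$, which is the link's expenditure when each bit is sold at its marginal utility. Charging $\lambda_l$ therefore supports the optimum if links regard the cost per bit as fixed.

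We ask whether the guarantee extends, even approximately, to links that understand how their prices are used. No such claim is made in [1], and the charges are our addition to its model.

### B. Review: Proportional Allocation and Strategic Users

The allocation rule of [1] maximizes a weighted sum of logarithmic rates; see also [2], [3]. Later cooperative protocols improved its speed and robustness [4].

The wired counterpart is Kelly's mechanism [5]. Johari and Tsitsiklis [6] proved that its equilibria achieve at least $3/4$ of the optimal welfare for nonnegative concave utilities. They also proved it optimal within a class of single-price mechanisms [7]. Subsequent work treats several resources and weaker equilibrium notions [8]. For one resource, a modified mechanism approaches full efficiency [9]. On the negative side, Hajek and Yang [10] showed that a single bid for a whole wired route can be arbitrarily inefficient. Brânzei, Gkatzelis and Mehta [11] bound the loss of proportional bidding in Nash welfare, which is what our measure becomes for logarithmic utilities.

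For random access, Cheung *et al.* [12] apply Vickrey–Clarke–Groves (VCG) payments in a WLAN, and Canzian *et al.* [13] compare transmission charges with intervention. We know of no earlier bound on the equilibrium loss of the rule of [1] on a general interference graph.

The wired bounds do not transfer, because a contention price buys two things. One is the link's own access to the channel. The other is the silence of its interferers, which benefits every link that they disturb. Silence is thus a public good, and links can free-ride on it as in [14].

### C. Summary of Results

Throughout, utilities are concave in the logarithm of the rate, and $D$ bounds the interference degree. A tariff is an increasing, differentiable, convex charge on a link's own price, the same for all links.

- When each link pays its price, the logarithm of the worst-case loss is $\sqrt{D/2}+O(D^{3/10})$ (Theorem 1).
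- For each $D\ge4$ there is one network on which every tariff loses a factor $\exp(\sqrt D/18-O(\log D))$, for suitable weighted logarithmic utilities and at every equilibrium (Theorem 2).
- For fixed $\alpha>1$, the worst-case loss under weighted $\alpha$-fair utilities is $\Theta((D/\log^2D)^{1/(\alpha-1)})$ when each link pays its price. Other tariffs save at most a polylogarithmic factor (Theorem 3).
- Under symmetric interference, paying one's price has worst-case loss $\Theta(\sqrt D)$, and $O(1)$ for fixed $\alpha>1$ (Theorem 4).

For comparison, suppose that each transmitter has one link, ignores all prices, and transmits with probability $1/(D+1)$. The loss is then at most $e(D+1)$. In the worst case, selfish contention pricing is exponentially worse than this rule.

The constructions for Theorems 1 and 2 use general interference graphs. Section IV shows that paying one's price loses $\exp(\Omega(\sqrt D))$ even for identical links in the plane, when link lengths may approach the interference range.

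## II. SYSTEM MODEL AND NOTATION

There are finitely many links. Link $l$ has speed $c_l>0$ and transmitter $Tx_l$. By a node we mean a transmitter, and $L_{out}(n)\neq\emptyset$ is the set of links of node $n$. Let $N(l)$ be the set of nodes other than $Tx_l$ whose transmissions destroy those of $l$, and let $J(n)=\{l:n\in N(l)\}$. We say that $n$ *jams* the links of $J(n)$. The network has *degree at most $D$* if $|N(l)|\le D$ and $|J(n)|\le D$ for all $l$ and $n$.

The feasible rate vectors are

$$x_l=c_lp_l\prod_{n\in N(l)}(1-P_n),\qquad p_l\ge0,\qquad P_n=\sum_{l\in L_{out}(n)}p_l\le1 .$$

We impose no further rate constraints. Logarithms are natural.

A utility $U_l$ is continuously differentiable on $(0,\infty)$, with $U_l'>0$. It has *margin* $\theta\ge0$ if $x^{1+\theta}U_l'(x)$ is nonincreasing. We always assume margin $0$. This says that $U_l(e^y)$ is concave in $y$, and is the non-strict form of the condition in [1, Lemma 1]. It implies $U_l(0)=-\infty$. The weighted $\alpha$-fair utility, defined by $U_l'(x)=w_lx^{-\alpha}$ with $w_l>0$ and $\alpha\ge1$, has margin $\alpha-1$.

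We refer to the prices as bids. The rule of [1] is

$$O_n=\sum_{l\in L_{out}(n)}\lambda_l,\qquad I_n=\sum_{l\in J(n)}\lambda_l,\qquad K_n=O_n+I_n,\qquad p_l=\frac{\lambda_l}{K_{Tx_l}} .\tag{1}$$

It maximizes $\sum_l\lambda_l\log x_l$ over the feasible rates. Indeed, up to a constant, this objective is the sum over nodes of $\sum_{l\in L_{out}(n)}\lambda_l\log p_l+I_n\log(1-P_n)$, and Gibbs' inequality applies at each node.

A link is *passive* if it is its transmitter's only link and that transmitter jams nothing. A passive link has $p_l=1$ and may bid any $\lambda_l\ge0$. All other links choose $\lambda_l>0$.

A *tariff* is a convex, continuously differentiable function $\tau$ on $[0,\infty)$ with $\tau'>0$ on $(0,\infty)$. Link $l$ maximizes $U_l(x_l)-\tau(\lambda_l)$. We call $\tau(z)=z$ *pay-your-bid*. An equilibrium is always a pure Nash equilibrium.

Since utilities can be negative, their ratios are not meaningful. We compare capacities instead, in the spirit of [15]. The *loss* of a positive rate vector $\mathbf x$ is

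$$\gamma=\inf\Big\{g\ge1:\ \sum_lU_l(\tilde x_l/g)\le\sum_lU_l(x_l)\ \text{ for every feasible }\tilde{\mathbf x}\Big\}.$$

Payments are transfers and do not count as a loss. Let $\Gamma(D,\theta)$ be the supremum of $\gamma$ over pay-your-bid equilibria, for all networks of degree at most $D$ and all utilities of margin $\theta$.

For bids that give positive rates, define

$$v_l=x_lU_l'(x_l),\qquad W=\sum_lv_l,\qquad \Lambda=\sum_l\lambda_l,$$

$$\sigma_n=\log\Big(1+\frac{O_n}{I_n}\Big),\qquad s_l=\sum_{n\in N(l)}\sigma_n,\qquad \bar s=\frac1W\sum_lv_ls_l .$$

Then $x_l=c_lp_le^{-s_l}$. For $U_l=w_l\log x$ we have $v_l=w_l$. Expressions that divide by $I_n$ are used only for nodes with $J(n)\ne\emptyset$.

## III. EFFICIENCY LIMITS OF CONTENTION PRICING

### A. Equilibria

Differentiating the rate of link $l$ with respect to its own bid gives

$$h_l:=\frac{\partial\log x_l}{\partial\lambda_l}=\frac{1-p_l}{\lambda_l}+\sum_{n\in N(l)}\frac{P_n}{I_n},\tag{2}$$

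where the first term is zero for a passive link. Write $\eta_l=\lambda_lh_l$.

**Lemma 1:** For every tariff the following hold.

(a) A bid vector is an equilibrium if and only if all rates are positive and, for every $l$,

$$v_lh_l\le\tau'(\lambda_l),\quad\text{with equality if }\lambda_l>0.\tag{3}$$

(b) An equilibrium exists.

(c) For weighted logarithmic utilities, all equilibria give the same rates.

*Proof:* See the Appendix. ■

Part (a) lets us construct examples by choosing the bids first and then the weights that satisfy (3). In all our examples each link has its own transmitter, so we also speak of one link jamming another.

Under pay-your-bid, (3) gives $\lambda_l=\eta_lv_l$, whereas a cooperative link would announce $v_l$. Thus $\eta_l<1$ means underbidding and $\eta_l>1$ means overbidding. The next lemma limits the effects of both. A *pair* means a couple $(l,n)$ with $n\in N(l)$.

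**Lemma 2:** At a pay-your-bid equilibrium:

(a) $\sum_l\lambda_l^2/v_l\le2\Lambda$ and $\Lambda\le2W$.

(b) If $p_l\le1/2$, then $v_l\le2\lambda_l$. Moreover, $\sum_{l:\,p_l\le1/2}v_ls_l\le4W$.

(c) If each node occurs in at most $m$ pairs of a set $Q$, then

$$\Big(\sum_{(l,n)\in Q}v_l\sigma_n\Big)^2\le m\Lambda\sum_{(l,n)\in Q}\frac{v_l^2P_n}{I_n}.$$

The pairs containing a given link $l$ contribute at most $v_l$ to the last sum.

(d) $\sum_lv_ls_l^2\le D\Lambda$.

*Proof:* By (2) and $P_nI_n\le O_n$,

$$\sum_l\frac{\lambda_l^2}{v_l}=\sum_l\lambda_l\eta_l\le\Lambda+\sum_n\frac{P_n}{I_n}\sum_{l\in J(n)}\lambda_l^2\le\Lambda+\sum_nP_nI_n\le2\Lambda .$$

Cauchy–Schwarz gives $\Lambda^2\le W\cdot2\Lambda$, which proves (a).

The first claim in (b) follows from $\eta_l\ge1-p_l$. The second then follows from $\sum_l\lambda_ls_l=\sum_nI_n\sigma_n\le\sum_nO_n=\Lambda\le2W$.

Next, apply $\log(1+z)\le z/\sqrt{1+z}$ with $z=O_n/I_n$, and use (3). This gives

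$$\sigma_n^2\le O_n\frac{P_n}{I_n},\qquad v_l\sum_{n\in N(l)}\frac{P_n}{I_n}\le1 .$$

Cauchy–Schwarz over $Q$ proves (c), because $\sum_{(l,n)\in Q}O_n\le m\Lambda$. Cauchy–Schwarz over $N(l)$ gives $v_ls_l^2\le\sum_{n\in N(l)}O_n$, and summing over $l$ proves (d). ■

We now relate the loss to $\bar s$. The linearization below is the logarithmic analogue of the reduction to linear utilities in [6].

**Lemma 3:** (a) For weighted logarithmic utilities and any bids that give positive rates,

$$\log\gamma\ge\bar s-1-\log(D+1).$$

(b) At any pay-your-bid equilibrium, with $\eta^*=\max\{1,\max_l\eta_l\}$,

$$\gamma\le2e^{\bar s}\min\{\sqrt{4D+5},\ \eta^*\}.$$

*Proof:* For (a), divide every $p_l$ by $D+1$. The new rates satisfy

$$\tilde x_l\ge\frac{c_lp_l}{e(D+1)}=\frac{x_le^{s_l}}{e(D+1)}.$$

For these utilities, $\log\gamma\ge W^{-1}\sum_lw_l\log(\tilde x_l/x_l)$, and (a) follows.

For (b), let hats denote the quantities that (1) produces from the bids $\mathbf v$. Concavity in the logarithm of the rate gives

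$$U_l(\tilde x_l/g)-U_l(x_l)\le v_l\log\frac{\tilde x_l}{gx_l}.$$

Since $\hat{\mathbf x}$ maximizes $\sum_lv_l\log\tilde x_l$,

$$\log\gamma\le\frac1W\sum_lv_l\log\frac{\hat x_l}{x_l}\le\bar s+\frac1W\sum_lv_l\log\frac{\hat p_l}{p_l}.\tag{4}$$

Put $\rho_n=K_n/\hat K_n$, so that $\rho_n\le\eta^*$. Then $\hat p_l/p_l\le2\max\{1,\rho_{Tx_l}\}$. This is immediate if $p_l>1/2$, and follows from $v_l\le2\lambda_l$ otherwise. The bound with $\eta^*$ follows.

By Cauchy–Schwarz and Lemma 2(a), we also have

$$\sum_lv_l\rho_{Tx_l}^2\le\sum_n\frac{K_n^2}{\hat K_n}\le\sum_n\ \sum_{l\in L_{out}(n)\cup J(n)}\frac{\lambda_l^2}{v_l}\le4(D+1)W .$$

Use $\max\{1,\rho\}\le\sqrt{1+\rho^2}$ and Jensen's inequality in (4) to obtain the other bound. ■

### B. The Exact Exponent for Pay-Your-Bid

**Theorem 1:** As $D\to\infty$,

$$\log\Gamma(D,0)=\sqrt{D/2}+O(D^{3/10}).$$

The lower bound holds at every equilibrium of an instance with weighted logarithmic utilities.

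*Proof:* By Lemma 3, it suffices to estimate $\bar s$.

*Upper bound.* Let $\delta=D^{-1/5}$. Call a pair $(l,n)$ *major* if $\lambda_l>\delta^3I_n/2$, and *minor* otherwise. Each node is in at most $2\delta^{-3}$ major pairs. Lemma 2(a) and (c) give

$$\sum_{\rm major}v_l\sigma_n\le2\delta^{-3/2}W .$$

Let $F=\{l:\eta_l\le\delta\}$ be the set of free riders, and write $\sum_{l\in F}v_l=\phi W$. Outside $F$ we have $v_l\le\lambda_l/\delta$. Therefore

$$\sum_{\rm minor}\frac{v_l^2P_n}{I_n}\le\phi W+\frac\delta2\sum_nP_nI_n\le(\phi+\delta)W .$$

The bids in $F$ total at most $\delta W$. For the other links, use $\lambda_l\le v_l+\lambda_l^2/(4v_l)$ and Lemma 2(a). This gives $\Lambda\le\delta W+(1-\phi)W+\Lambda/2$, that is,

$$\Lambda\le2(1-\phi+\delta)W .$$

By Lemma 2(c) with $m=D$,

$$\sum_{\rm minor}v_l\sigma_n\le W\sqrt{2D(1-\phi+\delta)(\phi+\delta)}\le(1+2\delta)W\sqrt{D/2}.$$

Adding the major and minor contributions gives $\bar s\le\sqrt{D/2}+O(D^{3/10})$.

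*Lower bound.* The upper bound suggests giving half of the weight to free riders and half to links that bid twice their weight.

Let $b=\lfloor D^{1/4}\rfloor$ and $r=\lceil\sqrt{2D}\rceil$. Take $r$ complete $b$-ary trees of height $b$, whose vertices are links. Number the levels from $0$ at the leaves to $b$ at the roots. A link at level $j$ bids $b^j$, and every non-root link jams its parent.

For each $j<b$, divide the $rb^{b-j}$ links of level $j$ into groups of size $br$. For each group, add $D-1$ passive links that bid zero and are jammed by the whole group. The degree is at most $D$ once $br\le D$, which holds for large $D$.

A non-root tree link at level $j$ has $I_n=b^{j+1}$ and $P_n=1/(b+1)$. By (2), $\eta_l=b/(b+1)$ at the leaves and roots, and $\eta_l=2b/(b+1)$ at the other levels. Give each tree link the weight $\lambda_l/\eta_l$. With $T=rb^{b-1}(b+1)$, these weights total

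$$2T+(b-1)T/2=(b+3)T/2 .$$

Give each passive link added at level $j$ the weight $1/h_l=b^j(b+1)/r$. There are $(D-1)b^{b-j-1}$ such links. Their weights total $qT$ per level, where

$$q=\frac{D-1}{r^2}=\frac12-O(D^{-1/2}).$$

Condition (3) holds for every link, so the bids form an equilibrium.

The added links hold a fraction $bq/(bq+(b+3)/2)=1/2-O(1/b)$ of the weight. Each has

$$s_l=br\log(1+1/b)\ge r\Big(1-\frac1{2b}\Big).$$

Hence $\bar s\ge\sqrt{D/2}-O(D^{1/4})$. By Lemma 1(c), all equilibria have the same loss. ■

### C. Arbitrary Tariffs

A more convex tariff makes small bids relatively cheap, which discourages free riding. It can also allow overbidding to build up from one level of a tree to the next. We show that one of these two effects is always large.

**Theorem 2:** For every $D\ge4$ there is a network of degree at most $D$ with the following property. For every tariff, there are weighted logarithmic utilities under which every equilibrium has

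$$\log\gamma\ge\frac{\sqrt D}{18}-\log(D+1)-2 .$$

*Proof:* Let $b=2^H$ be the largest power of two with $b^2\le D$. Then $H\ge1$ and $b>\sqrt D/2$.

For $1\le k\le H$, define a network $G_k$ as follows. Take $b^2$ trees with levels $0,\dots,k$, in which a link at level $j\ge1$ has $2^jb$ children. Each child jams its parent. Add $b^2$ passive links, each jammed by all $b^2$ roots. The degree is at most $b^2$. Our network is the disjoint union of $G_1,\dots,G_H$.

Fix a tariff, and put $f_j=b^j\tau'(b^j)>0$. In $G_k$, let the links at level $j$ bid $b^j$, and let the passive links bid $b^{k-1}$. Every tree link at level $j$, including a root, has $I_n=b^{j+1}$ and $P_n=1/(b+1)$. By (2),

$$\eta_l=\frac{a_jb}{b+1}\ \text{ at level }j,\qquad \eta_l=\frac1{b+1}\ \text{ for a passive link},$$

where $a_0=1$ and $a_j=1+2^j$ for $j\ge1$. The weights $w_l=\lambda_l\tau'(\lambda_l)/\eta_l$ make these bids an equilibrium of $G_k$.

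Let $W_j$ be the total weight of level $j$, and let $R$ be that of the passive links. For $1\le j\le k$,

$$\frac{W_j}{W_{j-1}}=\frac{f_j\,a_{j-1}}{2^jb\,f_{j-1}\,a_j}=:\beta_j ,$$

which does not depend on $k$. Level $k-1$ has $2^kb^3$ links, and each has the same bid as a passive link. Consequently, for every tariff,

$$R=b^2(b+1)f_{k-1}=\frac{a_{k-1}}{2^k}W_{k-1}\ge\frac12W_{k-1}.$$

Choose $k$ to be the first $j\in\{1,\dots,H\}$ with $\beta_j<2$. If there is none, choose $k=H$. In both cases the level weights at least double up to level $k-1$, so

$$W_0+\dots+W_{k-1}\le2W_{k-1}\le4R .$$

There are two cases.

- If $\beta_k<2$, then $W_k\le4R$. The passive links hold at least $1/9$ of the weight of $G_k$, and each has $b^2$ interferers.
- Otherwise $k=H$. The roots then also have $2^Hb=b^2$ interferers. The roots and the passive links together hold at least $1/5$ of the weight.

A link with $b^2$ interferers has $s_l=b^2\log(1+1/b)\ge b-1/2$. Thus, within $G_k$,

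$$\bar s\ge\frac{b-1/2}{9}>\frac{\sqrt D}{18}-1 .$$

Give the links of the other components sufficiently small positive weights, and take any equilibrium there, using Lemma 1(b). Since every $s_l\ge0$, the whole network still has $\bar s\ge\sqrt D/18-1$. Lemmas 3(a) and 1(c) complete the proof. ■

*Remark 1:* Theorem 2 needs the restriction that a link's charge depends only on its own bid. Suppose instead that link $l$ pays $\int_0^{\lambda_l}z\,h_l(z,\boldsymbol\lambda_{-l})\,dz$. Its payoff has derivative $(v_l-\lambda_l)h_l$, so in equilibrium every non-isolated link bids $v_l$. The first inequality in (4), which holds for any charges, then gives $\gamma=1$. This is the scalar VCG idea of [7], [16]. By (2), it requires only the sums held at $Tx_l$ and at the nodes of $N(l)$.

### D. The Roles of Curvature and Symmetry

Let $B(m,\Delta)$ be the network with $m$ passive links and $\Delta$ further links, called *jammers*. Every jammer jams every passive link, and there is no other interference.

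**Theorem 3:** Fix $\theta>0$. As $D\to\infty$,

$$\Gamma(D,\theta)=\Theta\big((D/\log^2D)^{1/\theta}\big).$$

For every tariff, some instance of degree at most $D$ has an equilibrium with loss $\Omega((D/\log^3D)^{1/\theta})$. Both lower bounds use weighted $(1+\theta)$-fair utilities, and all constants depend only on $\theta$.

*Proof:* Let $\mathbf x$ be an equilibrium rate vector, and let $\tilde{\mathbf x}$ be positive and feasible. Put

$$d_l=\log(\tilde x_l/x_l),\qquad Z=\sum_lv_le^{-\theta d_l}.$$

Integrating the margin condition gives $U_l(x_le^d)-U_l(x_l)\le v_l(1-e^{-\theta d})/\theta$ for every real $d$. Hence

$$\sum_lU_l(\tilde x_l/g)-\sum_lU_l(x_l)\le\frac{W-g^\theta Z}{\theta}.$$

It follows that $\gamma^\theta\le\sup_{\tilde{\mathbf x}}W/Z$, with equality for weighted $(1+\theta)$-fair utilities.

*Upper bound.* Since (1) maximizes $\sum_l\lambda_l\log x_l$, we have $\sum_l\lambda_ld_l\le0$. Using $e^{-z}\ge1-z$, Cauchy–Schwarz and Lemma 2(a), we obtain

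$$\Lambda^2\le\Big(\sum_l\lambda_le^{-\theta d_l/2}\Big)^2\le Z\sum_l\frac{\lambda_l^2}{v_l}\le2\Lambda Z .$$

Thus $\Lambda\le2Z$. Fix $t>0$, and consider three classes of links.

- Links with $p_l\le1/2$ contribute at most $2\Lambda\le4Z$ to $W$, by Lemma 2(b).
- Links with $p_l>1/2$ and $s_l>t$ contribute at most $D\Lambda/t^2\le2DZ/t^2$, by Lemma 2(d).
- The remaining links have $x_l\ge c_le^{-t}/2$, and hence $e^{d_l}\le2e^t$. They contribute at most $(2e^t)^\theta Z$.

Therefore

$$\gamma^\theta\le4+\frac{2D}{t^2}+(2e^t)^\theta .\tag{5}$$

Taking $t=(\log D)/(2\theta)$ gives the upper bound.

*Lower bound for pay-your-bid.* Use $B(D,\Delta)$ with $\Delta=\lceil\log D/(\theta\log\frac32)\rceil$, which is at most $D$ for large $D$. Let the jammers bid $1$ and the passive links bid $1/D$. Each jammer then has $P_n=1/2$. Choose weights so that $v_l=2$ for jammers and $v_l=2/\Delta$ for passive links. Then (3) holds.

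Lowering each jammer's probability to $1/4$ halves its rate and multiplies each passive rate by $(3/2)^\Delta\ge D^{1/\theta}$. Thus $Z\le2^{1+\theta}\Delta+2/\Delta$, while $W\ge2D/\Delta$. We obtain

$$\gamma^\theta\ge\frac{D}{2^\theta\Delta^2+1}.$$

*Lower bound for any tariff.* Use $B(m,D)$ with $m=\lfloor\theta D/(4\log D)\rfloor$, which lies in $[1,D]$ for large $D$. Let all links bid $1$. Condition (3) holds if $v_l=C/m$ for jammers and $v_l=Cm/D$ for passive links, where $C=(m+1)\tau'(1)$.

Halving the jammers' probabilities multiplies each passive rate by

$$\Big(1+\frac1{2m}\Big)^D\ge e^{D/(4m)}\ge D^{1/\theta}.$$

Hence $Z/W\le2^\theta D^2/m^3+1/D=O(\log^3D/D)$. ■

Call interference *symmetric* if, for all links $l$ and $l'$, $Tx_{l'}\in N(l)$ implies $Tx_l\in N(l')$. A link that underbids then loses its own access as well.

**Theorem 4:** Over symmetric networks of degree at most $D$, the worst-case loss of pay-your-bid is $\Theta(\sqrt D)$. If the utilities have margin $\theta>0$, the loss is at most $(4+(2e)^\theta)^{1/\theta}$.

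*Proof:* We first show that $p_l>1/2$ implies $s_l\le1$. We may assume $N(l)\ne\emptyset$. By symmetry, $Tx_l$ jams every link of every node in $N(l)$. Thus

$$\sum_{n\in N(l)}O_n\le I_{Tx_l}<\lambda_l .$$

Since $I_n\ge\lambda_l$ for $n\in N(l)$, we get $s_l\le\sum_{n\in N(l)}O_n/I_n\le1$.

Lemma 2(b) now gives $\bar s\le5$, and Lemma 3(b) gives $\gamma\le2e^5\sqrt{4D+5}$. For margin $\theta>0$, take $t=1$ in the proof of (5). The second class of links is empty, which proves the last assertion.

For the lower bound, let $D\ge16$. Take a star with $D$ leaves, in which the center and each leaf jam one another. Let the center bid $\sqrt D$ and each leaf bid $1$. All persistence probabilities equal $1/(1+\sqrt D)$. By (2), $\eta_l=\sqrt D$ at the center and $\eta_l\le1$ at the leaves. These bids are therefore an equilibrium for logarithmic utilities with center weight $1$ and leaf weights $1/\eta_l\ge1$.

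Setting all probabilities to $1/2$ multiplies each leaf rate by at least $\sqrt D/4$, and the center's rate by at least $2^{-D-1}$. Hence

$$\log\gamma\ge\frac D{D+1}\log\frac{\sqrt D}4-\log2=\frac12\log D-O(1).\qquad■$$

*Remark 2:* Logarithmic utilities lie on the boundary of the strict curvature condition of [1], but the worst-case lower bounds do not depend on this. Keep the bids and the values $v_l$ of any logarithmic example above, and use weighted $(1+\theta)$-fair utilities. Condition (3) still holds. As $\theta\downarrow0$ with the network fixed, $(W/Z)^{1/\theta}$ tends to $\exp(\sum_lv_ld_l/W)$, which is the lower bound used in the logarithmic case.

## IV. NUMERICAL EXAMPLES

### A. Identical Links in the Plane

In the distance model of [1], a node jams a link when its distance to the receiver is below a threshold. We normalize the threshold to $1$. Every $B(m,\Delta)$, and hence both lower bounds of Theorem 3, can be realized in this model.

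Give each link a distinct unit vector $u$. Choose $u$ within angle $\pi/4$ of $(-1,0)$ for passive links, and within $\pi/4$ of $(1,0)$ for jammers. Place the link's endpoints at $\varepsilon u$ and $(1+\varepsilon-\varepsilon^2)u$, so that its length is $1-\varepsilon^2$. Passive links transmit inward and jammers transmit outward.

For $u\neq u'$, the distance from the inner endpoint of one link to the outer endpoint of the other is

$$1+\varepsilon(1-u\cdot u')+O(\varepsilon^2).$$

This exceeds $1$ for small $\varepsilon$, so links of the same kind do not interfere. All inner endpoints are within $2\varepsilon$ of one another, so every jammer jams every passive link. Outer endpoints of different kinds are at least $\sqrt2$ apart, so passive links jam nothing.

Now take $B(D,D)$ with $c_l=1$ and $U_l=\log x$ for all links. Put $P=1/(1+\sqrt D)$. Let the passive links bid $P$ and the jammers bid $1-P$. Since $DP^2=(1-P)^2$, each jammer transmits with probability $P$, and (3) holds for pay-your-bid. At the optimum, each jammer transmits with probability $1/(D+1)$. Therefore

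$$\gamma^2=\frac{1+\sqrt D}{1+D}\left(\frac{1+D^{-1/2}}{1+D^{-1}}\right)^{D},\qquad \log\gamma=\frac{\sqrt D}2-O(\log D).$$

Table I evaluates these formulas.

**TABLE I.** Identical links in $B(D,D)$ under pay-your-bid.

| $D$ | Passive rate at the optimum | Passive rate at equilibrium | Loss $\gamma$ |
|---|---|---|---|
| 4 | 0.410 | 0.198 | 1.12 |
| 25 | 0.375 | 0.0105 | 2.87 |
| 100 | 0.370 | $7.3\times10^{-5}$ | 23.6 |
| 400 | 0.368 | $3.3\times10^{-9}$ | $2.4\times10^3$ |

### B. Effect of a Guard Zone

The long links in this example are necessary. If every link in the planar model has length at most $1-\xi$, with $0<\xi<1$, then pay-your-bid has $\log\gamma=O(1/\xi)$ at any density.

To see this, partition the plane into squares of diameter $\xi/2$. A unit disk meets at most $\kappa=O(\xi^{-2})$ squares. Two links with receivers in the same square either share a transmitter or jam each other, so their persistence probabilities sum to at most $1$. Each node therefore jams at most $\kappa$ links with $p_l>1/2$. Lemma 2(a)–(c) gives $\bar s\le4+\sqrt{2\kappa}$.

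Similarly, nodes in the same square jam each other's links, so their probabilities $P_n$ sum to at most $1$. By (2), $\eta^*\le1+\kappa$. Lemma 3(b) proves the claim.

## V. CONCLUSION AND FUTURE WORK

With selfish links and arbitrary interference of degree $D$, the best common convex tariff for the contention prices of [1] has worst-case loss $\exp(\Theta(\sqrt D))$. Pay-your-bid attains this order, with constant $1/\sqrt2$ in the exponent. Its loss becomes polynomial if the utilities have a fixed curvature margin or if interference is symmetric, and bounded if both hold.

We have not determined the best constant in the exponent over all tariffs. Our lower bounds also leave open tariffs that differ between links or depend on the delivered rate, as well as games in which one player controls several links.

## APPENDIX

*Proof of Lemma 1:* (a) A positive bid gives a positive rate, so no link has rate zero in equilibrium. As a function of $\lambda_l$, $\log x_l$ is a constant plus terms of the form $\log((\lambda_l+a)/(\lambda_l+a'))$ with $0\le a\le a'$. Each such term is concave. Since $U_l(e^y)$ is increasing and concave, the payoff is concave in $\lambda_l$. Its first-order condition (3) is therefore necessary and sufficient.

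For the other parts, define the *entries* of node $n$ to be the bids of its outgoing links, together with $I_n$ if $J(n)\ne\emptyset$. The entries sum to $K_n$. Call a node *active* if it has at least two entries. Only the transmitters of passive links are not active. Each nonzero term in (2) has the form $1/a-1/K_n$ for an entry $a$ of an active node, and every such expression occurs in some $h_l$.

(b) Restrict all bids to an interval $[\varepsilon,M]$, where $0<\varepsilon<1<M$. A game on a product of compact intervals has an equilibrium if its payoffs are continuous and concave in each player's own action [17]. Take such an equilibrium.

Let $L$ be the number of links. A link that bids $M$ has $x_l\ge c_lL^{-D-1}$, so its $v_l$ is bounded independently of $\varepsilon$ and $M$. It also has $h_l\le(D+1)/M$, while $\tau'(M)\ge\tau'(1)>0$. For a sufficiently large fixed $M$, its payoff derivative would be negative. Hence no link bids $M$.

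It follows that $v_lh_l\le\tau'(\lambda_l)$, with equality unless $\lambda_l=\varepsilon$. Since $v_l\ge c_lU_l'(c_l)>0$, all $h_l$ are bounded by a constant $C$ independent of $\varepsilon$. The smallest entry $a$ of an active node satisfies

$$\frac1{2a}\le\frac1a-\frac1{K_n}\le C .$$

All entries of active nodes are thus bounded away from zero. Any limit point of the bids as $\varepsilon\downarrow0$ is therefore an allowed bid vector, has positive rates, and satisfies (3).

(c) The game has a weighted potential in the sense of [18]. Define

$$\Psi(\boldsymbol\lambda)=\sum_{n\text{ active}}\Big(\sum_{a\text{ entry of }n}\log a-\log K_n\Big).$$

Then $\partial\Psi/\partial\lambda_l=h_l$. Consider the summand of a node with entries $(a_i)$. Its second derivative in a nonzero direction $(a_iz_i)$ is

$$\Big(\sum_i\frac{a_i}{K_n}z_i\Big)^2-\sum_iz_i^2\le\sum_i\Big(\frac{a_i}{K_n}-1\Big)z_i^2<0 .$$

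The summand is thus strictly concave in the entries, which are linear in the bids.

When $v_l=w_l$, (3) is the optimality condition for the concave function $\Psi(\boldsymbol\lambda)-\sum_l\tau(\lambda_l)/w_l$ on the convex set of allowed bids with positive rates. Any two maximizers have the same entries at all active nodes, and hence give the same rates. ■
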